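# Optimal Probabilistic Upper Bounds on Differential Entropy

Claude

*Autonomous unpublished manuscript*

*Abstract*— An upper confidence bound on differential entropy is presented that holds at every sample size for every distribution obeying a given moment constraint. Neither a known support nor a density is required. Suppose that a density lies in some $L^p$, $p>1$, and that histograms with bins of probability $\epsilon$ overstate its entropy by $O(\epsilon^a)$. For $a<1/2$, the bound exceeds the entropy by $O((n\log n)^{-a})$, without knowledge of $a$. This order is optimal, whereas the string-tightening bound can have excess of order $n^{-a/2}$. For $a>1/2$, the bound is asymptotically efficient. The moment constraints that can replace a known support are characterized, and at exponentially small error probabilities the bound has the best possible limit at each distribution that satisfies the constraint strictly.

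## I. INTRODUCTION

A distribution $P$ on the line with density $f$ has differential entropy

$$H(P)=-\int f(x)\log f(x)\,dx .$$

We set $H(P)=-\infty$ when there is no density. DeStefano and Learned-Miller [1] showed that a sample and a known bounded support suffice for a probabilistic upper bound on $H(P)$. Their string-tightening algorithm maximizes entropy over the Dvoretzky–Kiefer–Wolfowitz (DKW) band, an instance of Donoho's neighborhood method [2]. They give no rate for the excess of the bound over the entropy, and they leave the replacement of the support by tail information to future work.

Held-out cross-entropy also gives a distribution-free bound [3], but its excess includes the whole error of the fitted density. The bounds of [4] require a known Lipschitz constant. More is known about point estimation. Efficient estimators exist under smoothness assumptions [5], [6]. Over Lipschitz balls of smoothness $s<1$, the minimax error is of order $(n\log n)^{-s/(s+1)}$. It is attained in [7] by an estimator tuned to $s$, and nearest-neighbor estimators adapt to Hölder smoothness up to logarithms [8]. These estimators guarantee nothing when their assumptions fail.

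We show that such accuracy is compatible with distribution-free, finite-sample validity. Our main inequality bounds the excess by the error of histograms with bins of probability about $1/(n\log n)$. It assumes no smoothness, and the density may vanish, be unbounded, and have unbounded support. We also prove matching lower bounds.

The gain from $n$ to $n\log n$ was discovered for discrete entropy [9], and [10] gives an instance-wise discrete form of it. We borrow polynomial approximation and moment matching from [11], [12]. The two main new ingredients are an approximation that errs in only one direction at every node of a tree, and the use of a Dirichlet pivot to remove the estimation error from held-out cross-entropy.

## II. THE BOUND

Fix $M>0$ and a Borel function $V:\mathbb R\to[0,\infty]$ that is finite on a set of positive measure. All we know is that $X_1,\dots,X_n$, $n\ge3$, are i.i.d. from a member of

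$$\mathcal M=\{Q:E_QV\le M\}.$$

A known support is the case where $V=0$ on the support and $V=\infty$ elsewhere. For an error probability $\alpha\in(0,1/2]$, a statistic $U$ is *valid* if $Q^n(U<H(Q))\le\alpha$ for every $Q\in\mathcal M$ whose entropy is defined. Put

$$Z(\lambda)=\int e^{-\lambda V}dx,\qquad \lambda_*=\inf\{\lambda>0:Z(\lambda)<\infty\}.$$

For $\lambda>\lambda_*$, let $G_\lambda$ have density $e^{-\lambda V}/Z(\lambda)$. Writing $D$ for relative entropy, we have, whenever $E_QV<\infty$,

$$H(Q)=\lambda E_QV+\log Z(\lambda)-D(Q\|G_\lambda).\tag{1}$$

Our rates assume that for some $C_0$,

$$Z(\lambda)\le C_0\lambda^{-C_0},\qquad 0<\lambda\le1.\tag{2}$$

This holds for a known bounded support, and for $V(x)=|x|^q$ with any $q>0$.

Let $L=\lceil\log n\rceil$ and $\beta=\alpha/(6\sqrt L)$. Sections III, IV and VI construct bounds $U^{(1)},U^{(2)},U^{(3)}$ with error probabilities at most $\beta$, $\alpha-2\beta$ and $\beta$. Our bound $U_n$ is their minimum. If (2) fails but $\lambda_*<\infty$, we take $U_n=U^{(3)}$. In both cases $U_n$ is valid.

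### A. Binning Loss

For an interval $I$, let $P_I$ be $P$ conditioned on $I$. Flattening $P$ on $I$ raises its entropy by

$$\mathcal L(I)=P(I)\,D(P_I\|\mathrm{Unif}(I)).$$

For $\epsilon<1/2$, define the *binning loss* $\delta_P(\epsilon)$ as the supremum of $\sum_j\mathcal L(I_j)$ over finite families of disjoint intervals that have probability at most $\epsilon$ each and lie between the $\epsilon$- and $(1-\epsilon)$-quantiles of $P$. Set $\delta_P(\epsilon)=0$ for $\epsilon\ge1/2$.

Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\sigma^2=\operatorname{Var}_P\log f(X)$.

*Theorem 1:* Assume (2) and fix $\alpha$. Let $P\in\mathcal M$ have a density $f\in L^p$, where $1<p<\infty$.

(a) For each $\eta\in(0,1/2)$, with probability at least $1-1/n$,

$$U_n-H(P)\le C\sum_{i\ge0}2^{-i/2}\,\delta_P\!\Big(\frac{2^i}{n\log n}\Big)+Cn^{\eta-1/2}.$$

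Here $C$ depends only on $V,M,\alpha,\eta,p$ and an upper bound on $\|f\|_p$. In particular, if $\delta_P(\epsilon)=O(\epsilon^a)$ with $0<a<1/2$, the excess is $O((n\log n)^{-a})$.

(b) If $\delta_P(\epsilon)=O(\epsilon^a)$ with $a>1/2$, then

$$U_n\le-\frac1n\sum_{i=1}^n\log f(X_i)+\frac{z_\alpha\sigma}{\sqrt n}+o_P(n^{-1/2}).$$

For the converse, let $\mathcal R_a$ be the class of distributions on $[0,1]$ with $\|f\|_2\le2$ and $\delta_P(\epsilon)\le\epsilon^a$ for all $\epsilon$.

*Theorem 2:* Fix $\alpha$ and $a\in(0,1)$. There is $c>0$ for which the following hold.

(a) For any bounds $U_n'$ that are valid merely on $\mathcal R_a$, there are $P_n\in\mathcal R_a$ under which $U_n'-H(P_n)\ge c(n\log n)^{-a}$ with probability at least $1-\alpha-o(1)$.

(b) If $E_PV<M$ and $0<\sigma<\infty$, any valid bounds $U'_n$ satisfy, for every $x>0$,

$$\limsup_n P^n\big(U_n'-H(P)\le x/\sqrt n\big)\le\Phi(x/\sigma-z_\alpha).$$

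(c) For large $n$, the maximum entropy over the DKW band on $[0,1]$ has excess at least $cn^{-a/2}$ at some member of $\mathcal R_a$, with probability at least $1-3\alpha/2$.

By the central limit theorem, the bound in Theorem 1(b) attains the limit in Theorem 2(b).

### B. Reduction to Relative Entropy

Through Section IV we assume (2) and write $G=G_{1/n}$, $Z=Z(1/n)$ and $A=M/n+\log Z$. The letter $C$ denotes constants as in Theorem 1. We have $|\log Z|\le CL$, and by (1),

$$0\le A-D(Q\|G)-H(Q)\le M/n\tag{3}$$

for every $Q\in\mathcal M$ with $H(Q)>-\infty$. Only such $Q$ matter for validity, so the task is to bound $D(Q\|G)$ from below.

Let $\Delta(\epsilon)$ be the supremum of $\sum_jP(I_j)D(P_{I_j}\|G_{I_j})$ over all finite families of disjoint intervals, possibly unbounded, with $P(I_j)\le\epsilon$.

*Lemma 1:* For $P$ as in Theorem 1, $\log f(X)$ has moments of all orders. With $\varphi=dP/dG$,

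$$E_P(\log\varphi-L^2/2)_+\le C/n,\tag{4}$$

$$\Delta(\epsilon)\le\delta_P(\epsilon)+M/n+C\epsilon\log(n/\epsilon),\qquad0<\epsilon\le2.\tag{5}$$

*Proof:* Markov's inequality gives $P(f>y)\le\|f\|_p^py^{1-p}$. For $y<1\le v$,

$$P(f<y)\le M/v+y\,|\{V\le v\}|\le M/v+eyZ(1/v).$$

Taking $v=y^{-1/(C_0+1)}$ shows that both tails of $\log f(X)$ decay exponentially. Since $\log\varphi=\log f+V/n+\log Z$, the upper tail gives (4).

For (5), put $Z_I=\int_Ie^{-V/n}dx\le|I|$. Then

$$P(I)D(P_I\|G_I)=\tfrac1nE[V;I]+E[\log f;I]+P(I)\log\frac{Z_I}{P(I)}.$$

The first terms sum to at most $M/n$. For an interval between the two quantiles, the other two terms total at most $\mathcal L(I)$. The remaining intervals have total probability $t\le\min(4\epsilon,1)$. By Jensen's and the log-sum inequalities, they contribute at most

$$\frac t{p-1}\log\frac{\|f\|_p^p}t+t\log\frac Zt\le C\epsilon\log(n/\epsilon).\qquad∎$$

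## III. THE HALVING ALGORITHM

Split the line into two intervals of equal $G$-probability, and continue recursively to depth $J=L^2$. An internal node $I$ has children $I0$ and $I1$. Define

$$\psi(x,y)=x\log x+y\log y-(x+y)\log\frac{x+y}2,$$

and let $\psi_I=\psi(Q(I0),Q(I1))$. The chain rule gives

$$D(Q\|G)=\sum_{I\text{ internal}}\psi_I+\sum_{I\text{ leaf}}Q(I)D(Q_I\|G_I).\tag{6}$$

Each $\psi_I$ is a second difference of $x\log x$. If we replace $x\log x$ by a function with smaller second derivative, every term decreases, whatever $Q$ is. We choose such a function that can be estimated without bias from a Poisson count.

For $d\in\{1,\dots,L\}$ and integers $N\ge0$, let

$$\rho(N)=2^{1-N}\sum_{m=0}^N\frac{(-8d)^m(N)_m}{(2m+2)!},$$

where $(N)_m$ is the falling factorial. Define $g(0)=g(1)=0$ and

$$g(N+1)-2g(N)+g(N-1)=\frac{1-\rho(N)}N,\qquad N\ge1.$$

Let $\tilde g(N)=E\,g(\mathrm{Bin}(N,1/2))$. With $N_I$ counting those of the first $i$ observations that lie in $I$, put

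$$T_i=\sum_{I\text{ internal}}\big[g(N_{I0})+g(N_{I1})-2\tilde g(N_I)\big].$$

Let $S_d$ be the average of $T_{\min(\nu,n)}$ over $\nu\sim\mathrm{Poi}(n/2)$, with the data held fixed. Set $B_d=4Je^{3d}(1+L)$ and

$$U^{(1)}=A-\frac2n\max_{1\le d\le L}\Big\{S_d-B_d-B_d\sqrt{2n\log(L/\beta)}\Big\}.$$

Empty nodes contribute nothing. Once $g$ and $\tilde g$ are tabulated, inserting the observations one at a time computes $U^{(1)}$ with $O(n\log^3n)$ updates.

*Lemma 2:* We have $|\rho|\le e^{3d}$. Let $\gamma(x)=E\,g(\mathrm{Poi}(x))$ and $\tilde\psi(x,y)=\gamma(x)+\gamma(y)-2\gamma(\frac{x+y}2)$. Then, for $x,y\ge0$,

$$0\le\psi(x,y)-\tilde\psi(x,y)\le\psi(x,y)\min\Big\{1,\frac{4\sqrt2}{\sqrt{d(x+y)}}\Big\}.$$

*Proof:* First,

$$|\rho(N)|\le2^{-N}\sum_m\frac{(8dN)^m}{(2m)!}\le2^{-N}e^{\sqrt{8dN}}\le e^{2d/\log2}\le e^{3d}.$$

For $N\sim\mathrm{Poi}(x)$ we have $E[(N)_m2^{m-N}]=x^me^{-x/2}$. The power series of $\sin^2$ therefore gives

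$$R(x):=E\rho(N)=e^{-x/2}\,\frac{\sin^2\sqrt{dx}}{dx},$$

so $0\le R(x)\le\min\{1,(dx)^{-1/2}\}$. Since $\rho(0)=1$,

$$\gamma''(x)=E\,\frac{1-\rho(N+1)}{N+1}=\frac{1-R(x)}x.$$

Put $\omega(u)=\min(u,1-u)$ and $x_u=ux+(1-u)y$. The integral formula for a second difference yields

$$\psi-\tilde\psi=(x-y)^2\int_0^1\omega(u)\frac{R(x_u)}{x_u}\,du.$$

With $R$ replaced by $1$, the right side is $\psi$. Hence $0\le\psi-\tilde\psi\le\psi$. Also $x_u\ge\omega(u)(x+y)$ and $\int_0^1\omega^{-1/2}=2\sqrt2$, so

$$\psi-\tilde\psi\le\frac{(x-y)^2}{x+y}\cdot\frac{2\sqrt2}{\sqrt{d(x+y)}}.$$

The first factor is at most $2\psi$ by Pinsker's inequality. ∎

*Lemma 3:* For every $Q$,

$$\Big|E S_d-\sum_{I\text{ internal}}\tilde\psi\big(\tfrac n2Q(I0),\tfrac n2Q(I1)\big)\Big|\le B_d.\tag{7}$$

Each of the events $\pm(S_d-ES_d)>B_d\sqrt{2nt}$ has probability at most $e^{-t}$. Consequently $U^{(1)}$ has error probability at most $\beta$.

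*Proof:* For $N<i$, the recursion gives $|g(N+1)-g(N)|\le2e^{3d}(1+\log i)$. The same bound holds for $2|\tilde g(N+1)-\tilde g(N)|$, since twice that increment is an average of increments of $g$. An observation meets $J$ internal nodes, so

$$|T_i-T_{i-1}|\le4Je^{3d}(1+\log i)\le B_d\max(1,i/n).$$

Extend the sample to an infinite sequence. By Poisson thinning, the sum in (7) equals $ET_\nu$. As $\Pr(\nu\ge i)\le2^{-i}e^{n/2}$,

$$|ET_\nu-ES_d|\le B_d\sum_{i>n}\frac in2^{-i}e^{n/2}=B_d\Big(1+\frac2n\Big)\Big(\frac{\sqrt e}2\Big)^n\le B_d.$$

Each $T_i$ is symmetric in its observations, so replacing one observation changes $S_d$ by at most $2B_d$. McDiarmid's inequality gives the deviation bounds.

Lemma 2, the homogeneity of $\psi$, and (6) give $ES_d\le\frac n2D(Q\|G)+B_d$. Validity follows from (3) and a union bound over $d$. ∎

*Proof of Theorem 1(a):* Take $Q=P$, $d=\lceil\eta L/4\rceil$ and $\epsilon_i=2^i/(n\log n)$. Then $B_d\sqrt{L/n}\le Cn^{\eta-1/2}$. By (3), (6) and Lemmas 2 and 3, with probability at least $1-1/n$ the excess is at most

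$$\sum_{I\text{ internal}}\psi_I\min\Big\{1,\frac8{\sqrt{dnP(I)}}\Big\}+\sum_{I\text{ leaf}}P(I)D(P_I\|G_I)+Cn^{\eta-1/2}.\tag{8}$$

Applying the chain rule below each maximal node of probability at most $\epsilon$ shows that $\sum_{P(I)\le\epsilon}\psi_I\le\Delta(\epsilon)$. If $P(I)>\epsilon_{i-1}$, the minimum in (8) is at most $C2^{-i/2}$. The first sum is therefore at most

$$C\sum_{i\ge0:\ \epsilon_i\le2}2^{-i/2}\Delta(\epsilon_i).$$

Leaves with $P(I)\le\epsilon_0$ contribute at most $\Delta(\epsilon_0)$. The other leaves satisfy $P(I)>\epsilon_0\ge2^{-J}=G(I)$, so they contribute at most $E[\log\varphi;\Omega]$, where $\Omega$ is their union. We have $G(\Omega)\le2^{-J}/\epsilon_0$. Since $\log2>1/2$, (4) gives

$$P(\Omega)\le e^{L^2/2+1}G(\Omega)+P(\log\varphi>L^2/2+1)\le C/n.$$

Using (4) again, $E[\log\varphi;\Omega]\le CL^2/n$.

Finally, substitute (5). Its last two terms contribute $O(\sqrt{\epsilon_0}\log n)=O(n^{\eta-1/2})$ in total. ∎

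### A. Performance

*Standard families.* The loss $\mathcal L(I)$ is at most $P(I)$ times the oscillation of $\log f$ on $I$. Hence

$$\delta_P(\epsilon)\le\epsilon\times(\text{variation of }\log f\text{ between the two quantiles}).\tag{9}$$

This is $O(\epsilon\log(1/\epsilon))$ for the normal, gamma, beta, Student and Pareto laws. Given a bound on any absolute moment of positive order, Theorem 1(b) applies to each of them.

*Densities bounded below.* Suppose $f$ is supported on an interval, where it is bounded away from zero and Hölder of order $s\le1$. Bounding $D$ by the $\chi^2$ divergence gives $\delta_P(\epsilon)=O(\epsilon^{2s})$, so the bound is efficient for $s>1/4$.

*Densities that may vanish.* Suppose $f\in L^p$ is supported on $[0,1]$ and $\|f(\cdot+t)-f\|_p=O(|t|^s)$, with $0<s<1<p<\infty$. Let $f_I$ be the average of $f$ on $I$. Jensen's inequality, the triangle inequality and $\log(1+x)\le x$ give

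$$\mathcal L(I)\le\frac p{p-1}|I|\Big(\frac1{|I|}\int_I|f-f_I|^p\Big)^{1/p}.$$

By Hölder's inequality, a grid of step $2h\le2$ then has total loss $O(h^s)$. Every interval of length at most $h$ lies in a cell of one of two such grids, offset by $h$. By the chain rule, any disjoint family of these short intervals also has loss $O(h^s)$.

Cutting a longer interval of probability at most $\epsilon$ into $\lceil|I|/h\rceil$ equal parts reduces its loss by at most $\epsilon\log\lceil|I|/h\rceil\le\epsilon|I|/h$. Thus $\delta_P(\epsilon)=O(h^s+\epsilon/h)$, and the best $h$ gives $O(\epsilon^{s/(s+1)})$.

The excess of $U_n$ is therefore $O((n\log n)^{-s/(s+1)})$. This is the minimax estimation rate of [7], here reached by a distribution-free confidence bound that does not know $s$.

## IV. A TIGHTER BOUND FOR REGULAR DENSITIES

The margin in $U^{(1)}$ is too large for efficiency. To reduce it, we use the fact, also exploited in [1], that the probabilities between order statistics have a known law. The same fact underlies the bias correction of spacing estimators [13].

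Let $\ell=L^2$ and $k=\lfloor n/L^3\rfloor$. If $k<2$, put $U^{(2)}=\infty$. Otherwise, call the first $k\ell-1$ observations the *pilot*, and cut the line at every $\ell$-th pilot order statistic to obtain intervals $I_1,\dots,I_k$.

For continuous $Q$, the vector $q_j=Q(I_j)$ is Dirichlet$(\ell,\dots,\ell)$. A histogram that gives each interval probability $1/k$ has estimation error

$$W=\sum_jq_j\log(kq_j).$$

The law of $W$ does not depend on $Q$, so this error can be subtracted.

*Lemma 4:* $EW=\log k-\sum_{i=\ell+1}^{k\ell}1/i$ and $\operatorname{Var}W\le9/(k\ell^2)$.

*Proof:* The mean follows by differentiating the beta integral. Write $q_j=\Gamma_j/\sum_i\Gamma_i$ with independent $\mathrm{Gamma}(\ell)$ variables. Then $t=\sum_i\Gamma_i/(k\ell)$ has mean one and is independent of $W$. For $h(x)=x\log x-x+1$,

$$\frac1k\sum_jh(\Gamma_j/\ell)=tW+h(t).$$

The conditional mean of this quantity given $W$ is $W$ plus a constant. Since $0\le h(x)\le(x-1)^2$,

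$$\operatorname{Var}W\le\frac{E(\Gamma_1/\ell-1)^4}k=\frac{3\ell^2+6\ell}{k\ell^4}.\qquad∎$$

Put $W_0=EW-3/(\ell\sqrt{k\beta})$, and define $y(x)=\max\{\log(kG(I_j)),-L^2\}$ for $x\in I_j$. Let $\bar y$ and $\hat v^2$ be the mean and unbiased sample variance of $y$ over the remaining $n'=n-k\ell+1$ observations. Set

$$U^{(2)}=A+\bar y-W_0+\frac{z_{\alpha-5\beta}}{\sqrt{n'}}\Big(\hat v+2L^2\sqrt{\frac{2\log(1/\beta)}{n'-1}}\Big)+\frac{2L^2}{n'\beta^{3/2}}.\tag{10}$$

*Lemma 5:* $U^{(2)}$ has error probability at most $\alpha-2\beta$.

*Proof:* Let $\mu$ and $v^2$ be the mean and variance of $y(X)$ given the pilot. By (3) and data processing,

$$H(Q)\le A-\sum_jq_j\log\frac{q_j}{G(I_j)}\le A+\mu-W.$$

Chebyshev's inequality gives $\Pr(W<W_0)\le\beta$.

Now condition on the pilot. The range of $y$ has length at most $2L^2$. For $n'$ i.i.d. variables in $[0,1]$, the standard deviation exceeds the sample standard deviation by more than $\sqrt{2\log(1/\beta)/(n'-1)}$ with probability at most $\beta$ [14, Theorem 10]. So the parenthesis in (10) is at least $v$, except with probability $\beta$.

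If $v\sqrt{n'}\ge2L^2/\beta$, the Berry–Esseen inequality, whose constant is below one, gives

$$\Pr\big(\mu-\bar y>z_{\alpha-5\beta}\,v/\sqrt{n'}\big)\le\alpha-4\beta.$$

Otherwise, Chebyshev's inequality shows that $\mu-\bar y$ exceeds the last term of (10) with probability at most $\beta\le\alpha-4\beta$. Adding the three probabilities proves the lemma. ∎

*Proof of Theorem 1(b):* Since $\ell/\log k\to\infty$, Chernoff's bound for gamma variables gives $\max_j|kq_j-1|\to0$ in probability. We work on the event that this maximum is at most $1/2$.

Put $D_j=D(P_{I_j}\|G_{I_j})$, and let $c_j\ge0$ be the increase in $y$ on $I_j$ caused by truncating at $-L^2$. On $I_j$,

$$y=D_j+c_j+\log(kq_j)-E[\log\varphi\mid I_j].\tag{11}$$

Here $c_j\le(E[\log\varphi\mid I_j]+\log2-L^2)_+$, so $\sum q_jc_j\le C/n$ by (4). By (5), $\sum q_jD_j\le\Delta(2/k)=o(n^{-1/2})$. Lemma 4 gives $W-W_0=O_P(L^{-1/4}n^{-1/2})$. Averaging (11) and using (3), we obtain

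$$A+\mu-W_0=H(P)+o_P(n^{-1/2}).\tag{12}$$

It remains to identify the fluctuation of $\bar y$. Define a step function $\xi$ on the $I_j$ by

$$\xi=y+\log Z+E[\log f\mid I_j]-\log(kq_j)=D_j+c_j-\tfrac1nE[V\mid I_j].$$

With norms taken under $P$, the first expression gives $\|\xi\|_4=O(L^2)$ and the second gives $\|\xi\|_1=o(n^{-1/2})$. Hence $\|\xi\|_2\le\|\xi\|_1^{1/3}\|\xi\|_4^{2/3}\to0$.

In quantile coordinates the $I_j$ have lengths at most $2/k$, so the averages $E[\log f\mid I_j]$ converge to $\log f$ in $L^2(P)$. Thus $\|y+\log Z+\log f\|_2\to0$ in probability. Conditioning on the pilot, we conclude that $\hat v\to\sigma$ in probability and

$$\bar y-\mu=-\frac1{n'}\sum_{i\ge k\ell}\log f(X_i)-H(P)+o_P(n^{-1/2}).$$

Since $n'/n\to1$, this average may be replaced by the average over the full sample. Substituting this and (12) into (10) finishes the proof. ∎

## V. LOWER BOUNDS

*Proof of Theorem 2(a):* We build two random densities with different entropies that the sample cannot tell apart. The method is that of [11], [12]. An explicit moment matching on square nodes also appears in [15].

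*Weights.* Let $K=4L$, $w=1/(128nK)$ and $\tau=2nw$. Put $\theta_0=1$ and $\theta_i=16i^2$ for $1\le i\le K$, so that $\tau\theta_i=i^2/(4K)$ for $i\ge1$. The Lagrange basis polynomials $p_i$ on $\theta_1,\dots,\theta_K$ satisfy

$$|p_i(1)|\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=2\prod_{j=1}^i\frac{K-j+1}{K+j}\le2e^{-i^2/(2K)}.$$

Set $b_0=1$ and $b_i=-p_i(1)\theta_i^{-2}e^{\tau(\theta_i-1)}$. Then $|b_i|\le2\theta_i^{-2}$. Consequently $\sum_{i\ge1}|b_i|\theta_i<1/4$, and $\sum_i|b_i|\theta_i\log\theta_i$ is bounded by an absolute constant. Interpolating $x^{r-2}$ gives

$$\sum_{i=0}^Kb_i\theta_i^re^{-\tau\theta_i}=0,\qquad2\le r\le K+1.\tag{13}$$

*Densities.* Place $m=\lfloor c_1w^{a-1}\rfloor$ adjacent cells of width $w$ in $[0,1]$, where $c_1$ is a small constant, and put $\zeta=mw$. Define $u=1$ on the rest of $[0,1]$. In each cell, independently, draw an index $i$ with probability proportional to $|b_i|$.

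A *flat* cell has $u=\theta_i$. A *tilted* cell has $u=3\theta_i/2$ on a half chosen by a fair coin, and $u=\theta_i/2$ on the other half. Under the prior $+$, a cell is tilted exactly when $b_i>0$. Under the prior $-$, it is tilted exactly when $b_i<0$. The density is $f=u/\Lambda$, where $\Lambda=\int u\ge1$.

*Indistinguishability.* Consider a Poisson process with intensity $2nu$. At a configuration of $r$ points in one cell, the two mixture densities differ by

$$\frac{(2n)^r(S-1)}{\sum_i|b_i|}\sum_ib_i\theta_i^re^{-\tau\theta_i},$$

where $S$ is the product of the tilt factors at those points, averaged over the coin. For $r\le1$ we have $S=1$, and for $2\le r\le K+1$ the sum vanishes by (13).

The total variation distance in one cell is thus at most $\Pr(\mathrm{Poi}(K/4)>K)\le e^{-K/2}\le n^{-2}$. Over all cells it is $o(1)$. With probability $1-o(1)$ the process has at least $n$ points, and $n$ of them chosen at random form a sample from $f$. So the two mixtures of $n$-samples are at total variation distance $o(1)$.

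*Separation.* The entropy is $H=\log\Lambda-\Lambda^{-1}\int u\log u$. Both $\Lambda$ and $\int u\log u$ have standard deviation $O(wK^3\sqrt m)=o(\zeta)$. The mean of $\Lambda$ is $1+O(\zeta)$ and is the same under both priors. The means of $\int u\log u$ are $O(\zeta)$ and differ by

$$\kappa\zeta\,\frac{\sum_ib_i\theta_i}{\sum_i|b_i|}\ge\frac35\kappa\zeta,\qquad\kappa=\frac34\log\frac32+\frac14\log\frac12>0.$$

Hence, with probability $1-o(1)$ under the respective priors, $H$ is within $o(\zeta)$ of constants $h_\pm$ with $h_--h_+\ge\kappa\zeta/2$.

*Membership.* For large $n$, $\|f\|_2^2\le1+O(\zeta K^4)\le4$. With probability $1-o(1)$, we have $-H\le C\zeta$ and the variation of $\log u$ is at most $Cm$, for an absolute constant $C$. The chain rule gives $\delta_P\le D(P\|\mathrm{Unif}[0,1])=-H$. Together with (9), this yields

$$\delta_P(\epsilon)\le C\zeta\min(1,\epsilon/w)\le Cc_1\epsilon^a.\tag{14}$$

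For small $c_1$, both priors therefore give $\mathcal R_a$ probability $1-o(1)$.

Under the prior $-$, validity forces $U_n'\ge h_--o(\zeta)$ with probability at least $1-\alpha-o(1)$. The same event has that probability, up to $o(1)$, under the prior $+$. Some member of $\mathcal R_a$ thus has excess at least $\kappa\zeta/3$ with probability at least $1-\alpha-o(1)$. Since $\zeta\asymp(n\log n)^{-a}$, the claim follows. ∎

The same two priors show that no point estimator has a better rate on $\mathcal R_a$.

*Proof of Theorem 2(b):* We use the standard local testing argument. Choose a bounded $b$ with $E_Pb=0$, $E_Pb^2=1$ and $\sigma_b=-E_P[b\log f]>0$. By truncating $\log f$, we can make $\sigma_b$ arbitrarily close to $\sigma$.

Fix $t>x/\sigma_b$, and let $Q_n$ have density $f(1+tb/\sqrt n)$. For large $n$, $Q_n\in\mathcal M$ and $H(Q_n)=H(P)+t\sigma_b/\sqrt n+O(1/n)$. The event in the theorem then has $Q_n^n$-probability at most $\alpha$.

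The log likelihood ratio is asymptotically $N(-t^2/2,t^2)$ under $P^n$ and $N(t^2/2,t^2)$ under $Q_n^n$. By the Neyman–Pearson lemma, the event has $P^n$-probability at most $\Phi(t-z_\alpha)+o(1)$. Let $t\downarrow x/\sigma_b$ and $\sigma_b\to\sigma$. ∎

*Proof of Theorem 2(c):* Take $w=t/\sqrt n$ and $m=\lfloor c_1w^{a-1}\rfloor$ cells, all tilted and with $\theta=1$. As in (14), this distribution is in $\mathcal R_a$. Its entropy is $-\kappa mw$, and its distribution function is within $w/4$ of the uniform one.

The DKW band has half-width $e_n=\sqrt{\log(2/\alpha)/(2n)}$. It contains the uniform distribution function with probability at least $1-2e^{-2n(e_n-w/4)^2}$, which is at least $1-3\alpha/2$ for small fixed $t$. On that event the bound is $0$, and its excess is $\kappa mw\asymp n^{-a/2}$. ∎

## VI. GENERAL TAILS AND HIGH CONFIDENCE

We now drop (2) and all regularity of $P$, and replace the DKW band by a relative entropy ball. The large-deviation optimality of such balls goes back to Hoeffding [16]; see [17] for bounds on expectations and [18] for sequential tests.

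Cut the line at the points $in^{-1/4}$, for integers $|i|\le\sqrt n$, into $k'=O(\sqrt n)$ intervals $I_j$. Let $\hat p$ be their vector of empirical frequencies, and put $r_n=[\log(1/\beta)+k'\log(n+1)]/n$. Define

$$U^{(3)}=\inf_{\lambda>\lambda_*,\ \lambda\in\mathbb Q}\Big\{\lambda M+\log Z(\lambda)-\min_{q:\,D(\hat p\|q)\le r_n}\sum_jq_j\log\frac{q_j}{G_\lambda(I_j)}\Big\}.$$

By the method of types, the true probability vector is feasible except with probability $(n+1)^{k'}e^{-nr_n}=\beta$. By (1) and data processing, $U^{(3)}$ has error probability at most $\beta$.

Define $H_0(P)=H(P)+\lambda_*(M-E_PV)$ and, for $r>0$,

$$H_r(P)=\sup\{H(Q):Q\in\mathcal M,\ D(P\|Q)\le r\}.$$

*Theorem 3:* Let $P$ be any distribution with $E_PV<M$. In (a) and (b), suppose that $\lambda_*<\infty$ and that the error probabilities satisfy $n^{-1}\log(1/\alpha_n)\to r\in[0,\infty)$.

(a) $\limsup_nU_n\le H_r(P)$ almost surely.

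(b) If $r>0$ and $h<H_r(P)$, any valid bounds satisfy $P^n(U_n'\le h)\to0$.

(c) If $H(P)$ is finite, then for every $n$ and every value of $\lambda_*\in[0,\infty]$, any valid bound satisfies $P^n(U'\ge H_0(P))\ge1-\alpha$.

Thus a finite bound is possible exactly when $\lambda_*<\infty$, and the excess can vanish exactly when $\lambda_*=0$. For example, a constraint on $E\log^q(1+|X|)$ permits no finite bound if $q<1$. It leaves the limiting excess $M-E_PV$ if $q=1$, and no limiting excess if $q>1$.

*Proof:* (a) Let $\mathcal B$ be the convex set of $Q$ with $D(P\|Q)\le r$, $E_QV<\infty$ and $H(Q)>-\infty$. For $\lambda\ge0$, put

$$\Psi(\lambda)=\sup_{Q\in\mathcal B}\{H(Q)-\lambda E_QV\}.$$

Fix a rational $\lambda>\lambda_*$, and suppose the minimum in $U^{(3)}$ is at most $c$ along a subsequence. Spread the minimizing $q$ and the vector $\hat p$ within the intervals according to $G_\lambda$, obtaining laws $Q_n$ and $P_n$. Then $D(Q_n\|G_\lambda)\le c$, $D(P_n\|Q_n)\le r_n$, and almost surely $P_n\to P$ weakly.

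Sublevel sets of $D(\cdot\|G_\lambda)$ are weakly compact, and $D$ is jointly lower semicontinuous. So a limit point $Q$ has $D(Q\|G_\lambda)\le c$ and $D(P\|Q)\le r$. Also $E_QV<\infty$, because $V$ has an exponential moment under $G_\lambda$. Thus $Q\in\mathcal B$, and (1) gives $\log Z(\lambda)-c\le\Psi(\lambda)$. It follows that

$$\limsup_nU_n\le\lambda M+\Psi(\lambda).\tag{15}$$

If $\mathcal B$ is empty, we are done. If $r=0$, let $\lambda\downarrow\lambda_*$.

Otherwise, let $f_1$ be the density of a member of $\mathcal B$. Then $P$ has a density $f$. For large $t$, dominated convergence shows that the law $Q_0$ with density proportional to $\min(f,tf_1)$ has $D(P\|Q_0)<r$ and $E_{Q_0}V<M$. Its density is at most a multiple of $f_1$, so its entropy is finite. By Slater's condition, there is $\lambda_0\ge0$ with

$$H_r(P)=\lambda_0M+\Psi(\lambda_0)<\infty.$$

For $0\le\lambda<\lambda_*$, let $\Pi_t$ have density proportional to $e^{-\lambda V}$ on $\{|x|\le t,\ V\le t\}$. The logarithm of its normalizing constant is

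$$A_t=H(\Pi_t)-\lambda E_{\Pi_t}V\longrightarrow\infty.\tag{16}$$

For small fixed $\epsilon$, every mixture $(1-\epsilon)Q_0+\epsilon\Pi_t$ is in $\mathcal B$. Concavity of entropy then gives $\Psi(\lambda)=\infty$. Hence $\lambda_0\ge\lambda_*$. Since $\Psi$ is nonincreasing, letting $\lambda\downarrow\lambda_0$ in (15) proves (a).

(b) Mixing a nearly optimal law with a little of $Q_0$ gives $Q\in\mathcal M$ with $H(Q)>h$ and $D(P\|Q)<r'<r$ for some $r'$. By a change of measure and the law of large numbers,

$$P^n(U_n'\le h)\le e^{nr'}\alpha_n+P^n\Big(\sum_i\log\frac{dP}{dQ}(X_i)>nr'\Big)\to0.$$

(c) If $\lambda_*=0$, this is validity. Otherwise we hide a small mass, as in [19]. Fix $0<\lambda<\lambda_*$ and take $\Pi_t$ from (16). Put $s=M-E_PV$ and $\epsilon=\min\{s/E_{\Pi_t}V,\ A_t^{-1/2}\}$. Then $Q=(1-\epsilon)P+\epsilon\Pi_t$ lies in $\mathcal M$, and

$$H(Q)\ge(1-\epsilon)H(P)+\min\{\lambda s,\ A_t^{1/2}\}.$$

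Since $Q^n\ge(1-\epsilon)^nP^n$, we have $P^n(U'<H(Q))\le\alpha(1-\epsilon)^{-n}$. Let $t\to\infty$ and then $\lambda\uparrow\lambda_*$. ∎

## VII. CONCLUSION

A single distribution-free bound, requiring a moment constraint in place of a known support, attains the optimal excess $(n\log n)^{-a}$ on $\mathcal R_a$ for every $a<1/2$ and is efficient for $a>1/2$. It also attains the optimal limit $H_r(P)$ at every error exponent $r$.

At $a=1/2$ we have proved only an excess of $n^{-1/2+o(1)}$. We do not claim optimality on every subclass of $\mathcal R_a$. The tuning constants were chosen for short proofs, and the string-tightening bound may be tighter for small samples.

## REFERENCES

[1] J. DeStefano and E. Learned-Miller, "A probabilistic upper bound on differential entropy," arXiv:cs/0504091, 2005.

[2] D. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, 1988.

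[3] D. McAllester and K. Stratos, "Formal limitations on the measurement of mutual information," *AISTATS*, 2020.

[4] G. Pichler, P. Piantanida, and G. Koliander, "On the estimation of information measures of continuous distributions," arXiv:2002.02851, 2020.

[5] B. Laurent, "Efficient estimation of integral functionals of a density," *Ann. Statist.*, 1996.

[6] T. Berrett, R. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, 2019.

[7] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, 2020.

[8] J. Jiao, W. Gao, and Y. Han, "The nearest neighbor information estimator is adaptively near minimax rate-optimal," *NeurIPS*, 2018.

[9] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

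[10] Y. Hao and A. Orlitsky, "Data amplification: Instance-optimal property estimation," *ICML*, 2020.

[11] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[12] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

[13] O. Vasicek, "A test for normality based on sample entropy," *J. Roy. Statist. Soc. B*, 1976.

[14] A. Maurer and M. Pontil, "Empirical Bernstein bounds and sample variance penalization," *COLT*, 2009.

[15] Q. Wang, "Settling the sample complexity of Rényi entropy estimation," arXiv:2610.10389, 2026.

[16] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

[17] B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: Distributionally robust optimization is optimal," *Management Science*, 2021.

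[18] A. Ram and A. Ramdas, "Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$," arXiv:2604.03218, 2026.

[19] R. Bahadur and L. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, 1956.
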